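# LOWER BOUNDS FOR PRIMAL-DUAL TESTS OF POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By a theorem of Fujiwara, Han and Mangasarian, positive definiteness of a nonsingular symmetric $n\times n$ matrix $A$ can be decided from a diagonal block of $A$ and the complementary block of $A^{-1}$. This uses $\lfloor (n+1)^2/4\rfloor$ entries. We prove that no smaller fixed set of linear measurements of $A$ and of $A^{-1}$ suffices. The same holds for adaptive tests that select their measurements from any finite list, possibly random, chosen independently of $A$. For these tests we find the exact optimal error probabilities at every smaller budget, and we show that below the threshold the sign of $\det A$ cannot be predicted with any worst-case advantage. With no restriction on the choice of measurements, at least $(n-3)^2/16$ are needed to certify any positive definite matrix of order $n\ge3$. No bound on the condition number is assumed.

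AMS (MOS) Subject Classifications: 90C30, 15A63, 68Q17

Key Words: Local duality, positive definiteness, inertia, linear measurements, lower bounds

## 1. Introduction

Let $A$ be a nonsingular real symmetric $n\times n$ matrix. The quadratic program

$$\text{(P)}\qquad \text{minimize } \tfrac12x^TAx\quad\text{subject to } x\ge0$$

has a Wolfe dual which, after elimination of $x$, reads

$$\text{(D)}\qquad \text{maximize } -\tfrac12u^TA^{-1}u\quad\text{subject to } u\ge0 .$$

Fujiwara, Han and Mangasarian [5] showed for general nonlinear programs that dual second order conditions involve the inverse of the Hessian of the Lagrangian, just as primal conditions involve the Hessian. They connected the two by the following fact [5, Theorem 3.5], valid for every subspace $S$:

$$(1.1)\qquad A\succ0\iff A\succ 0\text{ on }S\ \text{ and }\ A^{-1}\succeq0\text{ on }S^\perp .$$

One consequence is a saving of information. The matrix $A$ has $n(n+1)/2$ independent entries, but for $\dim S=\lfloor n/2\rfloor$ the right side of (1.1) involves only

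$$c(n):=\lfloor (n+1)^2/4\rfloor$$

numbers. We ask whether some other combination of primal and dual second order information can save more. A dimension count does not answer this, since (1.1) itself succeeds while leaving about half the parameters of $A$ unknown.

The equivalence (1.1) was extended to closed convex cones by Han and Mangasarian [7], and to inertia formulas by Han and Fujiwara [6] and Maddocks [10]. Lower bounds for testing semidefiniteness were proved by Bakshi, Chepurko and Jayaram [1] and by Needell, Swartworth and Woodruff [11]. Those bounds concern approximate testing with access to $A$ alone. Triangular numbers like those below govern the rank bound of Barvinok [2] and Pataki [12], again for linear constraints on a single matrix. Dempster [3] and Fiedler and Pták [4] prescribe data on both a matrix and its inverse, but within the positive definite cone. We know of no earlier lower bound for deciding definiteness from scalar measurements of both matrices.

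Section 2 defines tests, which may be randomized and adaptive but draw on a finite list of measurements, and builds some from (1.1). Section 3 contains the main construction: matrices of different inertia whose measurements have almost the same distribution (Theorem 3.4). Section 4 deduces that the tests of Section 2 are optimal at every budget (Theorems 4.1 and 4.2) and applies this to (P) and (D). Section 5 drops the finite list and proves a bound for error-free procedures that is smaller by a factor of about four (Theorem 5.1).

We use the following notation. Put $\tau(s):=s(s+1)/2$, so that $c(n)=\min_{0\le s\le n}(\tau(s)+\tau(n-s))$. For symmetric matrices, $\langle B,A\rangle:=\operatorname{tr}BA$, and $\succ0$ and $\succeq0$ denote positive definiteness and semidefiniteness. The identity matrix is $\mathrm{Id}$, its columns are $e_i$, and $\mathbf i=\sqrt{-1}$. Symmetric matrices are identified with quadratic forms when they are restricted to subspaces.

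## 2. Tests based on primal and dual measurements

A *primal measurement* is a function $A\mapsto\langle B,A\rangle$ and a *dual measurement* is a function $A\mapsto\langle C,A^{-1}\rangle$, where $B$ and $C$ are real symmetric. If $F$ is a list of measurements, $F(A)$ denotes the vector of their values.

**Definition 2.1** An *$N$-test* receives a nonsingular real symmetric matrix $A$. It draws a random seed, independent of $A$, which determines a finite list of measurements. It evaluates at most $N$ members of the list and then accepts or rejects. Each decision is a measurable function of the seed and of the exact values obtained so far.

The list may be arbitrarily long. The definition thus covers all nonadaptive randomized procedures. It also covers adaptive inspection of entries of $A$ and $A^{-1}$, and adaptive use of rational $B$ and $C$ whose bit length is bounded by any function of $n$.

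For $s+t\le n$, the *block test* $(s,t)$ accepts when the leading $s\times s$ block of $A$ and the trailing $t\times t$ block of $A^{-1}$ are positive definite. It uses $\tau(s)+\tau(t)$ measurements. By (1.1) it is always correct if $s+t=n$.

**Definition 2.2** Let $0\le N<c(n)$. Integers $s,t\ge0$ with $\tau(s)+\tau(t)\le N$ then satisfy $s+t<n$, and we call $\{s+1,\dots,n-t\}$ a *gap*. The largest number of pairwise disjoint gaps is denoted by $\nu=\nu(n,N)$.

A test *has errors* $(\alpha,\beta)\in[0,1]^2$ if it rejects each positive definite input with probability at most $\alpha$ and accepts each other input with probability at most $\beta$.

**Theorem 2.3** (Randomized block tests) If $N<c(n)$ and $\alpha+\nu\beta\ge1$, then some nonadaptive $N$-test has errors $(\alpha,\beta)$.

**Proof** Fix $\nu$ disjoint gaps. With probability $\alpha$, reject at once. Otherwise choose one of these gaps uniformly and apply its block test. A positive definite matrix passes every block test.

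Suppose $A$ passes two of the chosen tests, $(s,t)$ and $(s',t')$, with the first gap to the left of the second. Then $s'\ge n-t$, so $A$ passes the block test $(n-t,t)$ and is positive definite. Any other input is therefore accepted with probability at most $(1-\alpha)/\nu\le\beta$. $\square$

## 3. Matrices of different inertia with indistinguishable measurements

Let $x=(U,z)$, where $U$ is unit lower triangular and $z$ is an $n$-vector. We regard $x$ as a point of $\mathbb R^{\tau(n)}$ or $\mathbb C^{\tau(n)}$. For $\epsilon\in\{\pm1\}^n$ and $\gamma>1$ define

$$(3.1)\qquad A_\epsilon(x,\gamma):=UDU^T,\quad D=\operatorname{diag}(d_i),\quad d_i=\epsilon_i\gamma^{w_i}e^{z_i},\quad w_i=(n+1)^{n-i}.$$

For real $x$ the inertia of this matrix is given by $\epsilon$. We shall show that $\ell$ primal and $m$ dual measurements cannot detect the sign $\epsilon_k$, as $\gamma\to\infty$, provided that

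$$(3.2)\qquad \ell<\tau(k),\qquad m<\tau(n+1-k).$$

The idea is to move $d_k$ to $-d_k$ through complex values, keeping the measurements constant by small corrections to the other coordinates. We must prove that small corrections suffice and that the endpoint is real.

We begin with some multilinear algebra. Order the *positions* $(i,j)$, $1\le i\le j\le n$, componentwise. A *lower set* of positions is closed downward, and an *upper set* is closed upward. For a set $I$ of positions, let $\operatorname{row}(I)$ and $\operatorname{col}(I)$ be the $n$-vectors counting its elements in each row and in each column.

Let $V$ be the space of complex symmetric matrices, with the entries in these positions as coordinates. Let $V_I$ be the coordinate subspace belonging to $I$, and let $E_I$ be the exterior product of its basis vectors in a fixed order. The coefficient of $E_I$ in $f\in\bigwedge^{|I|}V$ is written $f_I$.

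A nonsingular matrix $G$ acts on $V$ by $G\cdot B=GBG^T$, and hence on $\bigwedge^\ell V$. Upper triangular matrices preserve $V_I$ when $I$ is a lower set. Lower triangular matrices preserve $V_I$ when $I$ is an upper set. Let $W_I$ be the span of all the vectors $G\cdot E_I$. We need the following classical decomposition.

**Lemma 3.1** (Exterior powers of the symmetric square [9], [8, Section 4.4]) The space $\bigwedge^\ell V$ is the direct sum of the spaces $W_\lambda$, where $\lambda$ runs over the lower sets of size $\ell$. Each $W_\lambda$ is irreducible under $GL_n(\mathbb C)$.

Reversing the indices gives the same statement for upper sets. The general position argument in the next lemma is familiar from the tangent space method of Schubert calculus; see [13].

**Lemma 3.2** (Coordinates of the irreducible components) Let $\lambda$ be a lower set, $\mu$ an upper set, $f\in W_\lambda$ and $h\in W_\mu$.

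(a) If $\lambda\cap\mu\ne\emptyset$, then $f\wedge h=0$.

(b) If $f_I\neq0$, then $w^T\operatorname{row}(I)\le w^T\operatorname{row}(\lambda)$, with equality only if $\operatorname{row}(I)=\operatorname{row}(\lambda)$. If $h_J\ne0$, then $w^T\operatorname{col}(J)\ge w^T\operatorname{col}(\mu)$, with equality only if $\operatorname{col}(J)=\operatorname{col}(\mu)$.

(c) If $f\ne0$ and $h\ne0$, then $(U^T\cdot f)_\lambda$ and $(U^{-1}\cdot h)_\mu$ are nonzero polynomials in the unit lower triangular matrix $U$.

**Proof** A dense set of matrices $G$ factor as $LR$, with $L$ lower and $R$ upper triangular. For these, $G\cdot V_\lambda=L\cdot V_\lambda$. Hence, for every upper set $\mu'$,

$$(3.3)\qquad (G\cdot V_\lambda)\cap V_{\mu'}=L\cdot V_{\lambda\cap\mu'} .$$

(a) By (3.3) and continuity, $(G\cdot E_\lambda)\wedge E_\mu=0$ for all $G$. Apply a second group element to this identity and use bilinearity.

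(b) Take $\mu'=\{(i,j):i>a\}$ in (3.3). The projection of $G\cdot V_\lambda$ onto the positions in the first $a$ rows has dimension $|\lambda\setminus\mu'|$. So $(G\cdot E_\lambda)_I=0$ if $I$ has more elements than $\lambda$ in those rows. By continuity and linearity, $f_I=0$ for such $I$.

Thus, if $f_I\ne0$, each partial sum of $\operatorname{row}(I)$ is at most the corresponding partial sum of $\operatorname{row}(\lambda)$, and the totals agree. Since $w$ is strictly decreasing, summation by parts gives the assertion. The assertion for $h$ follows in the same way from the last $a$ columns.

(c) By irreducibility, $(G\cdot f)_\lambda\neq0$ for some $G$, and hence for some $G=LU^T$ with $L$ lower triangular. The matrix $L$ preserves the coordinate subspace complementary to $V_\lambda$, so it multiplies the $\lambda$-coordinate by a nonzero scalar. Therefore $(U^T\cdot f)_\lambda\ne0$. For $h$, use $G=RU^{-1}$ with $R$ upper triangular. $\square$

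Call a list of measurements *independent* if their differentials are linearly independent at some nonsingular matrix in $V$. They are then independent on a dense open set.

**Lemma 3.3** (Leading terms of the Jacobian) Let $\Phi$ be an independent list of $\ell$ primal and $m$ dual measurements satisfying (3.2). For each set $K$ of $\ell+m$ coordinates of $x$, let $\Delta_K$ be the corresponding minor of the Jacobian of $x\mapsto\Phi(A_\epsilon(x,\gamma))$. Then there is $v\in\mathbb Z^n$ such that, as Laurent polynomials in $\gamma$,

$$\Delta_K=\gamma^{w^Tv}e^{v^Tz}p_K(U)+\text{terms of lower degree in }\gamma .$$

The $p_K$ are real polynomials, not all zero, and $p_K=0$ whenever $K$ contains $z_k$.

**Proof** Put $X_{ii}=\partial/\partial z_i$. For $i<j$, let $X_{ij}$ be half the derivative at $\theta=0$ along $U(\mathrm{Id}+\theta e_je_i^T)$. The fields $X_{ij}$, $i<j$, are related to the coordinate fields of $U$ by a matrix which, together with its inverse, is polynomial in $U$. By the Cauchy-Binet formula it suffices to prove the lemma in the frame $(X_{ij})$. In this frame $K$ is a set of positions, and $(k,k)$ stands for $z_k$.

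Differentiation of (3.1) gives

$$X_{ij}\langle B,A\rangle=d_i\,(U^T\cdot B)_{ij},\qquad X_{ij}\langle C,A^{-1}\rangle=-d_j^{-1}(U^{-1}\cdot C)_{ij}.$$

Let $f=B_1\wedge\dots\wedge B_\ell$ and $h=C_1\wedge\dots\wedge C_m$ be formed from the matrices defining $\Phi$. Laplace expansion yields

$$(3.4)\qquad \Delta_K=\sum_{I\sqcup J=K,\ |I|=\ell}\pm\, d^{\operatorname{row}(I)-\operatorname{col}(J)}\,(U^T\cdot f)_I\,(U^{-1}\cdot h)_J ,$$

where $d^v=\prod_i d_i^{v_i}$. This expression is bilinear in $(f,h)$. Multiplying the Jacobian column $(i,j)$ by $d_j^{1/2}/d_i^{1/2}$ shows that it equals the $K$-coordinate of

$$(D^{1/2}U^T\cdot f)\wedge(D^{-1/2}U^{-1}\cdot h),$$

up to a nonzero factor independent of $f$ and $h$.

Decompose $f=\sum f^\lambda$ over lower sets and $h=\sum h^\mu$ over upper sets by Lemma 3.1. Call $(\lambda,\mu)$ *active* if $f^\lambda\ne0$, $h^\mu\ne0$ and $\lambda\cap\mu=\emptyset$. By Lemma 3.2(a), only active pairs contribute to (3.4). At least one exists because $\Phi$ is independent.

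A lower set meeting a row $i\ge k$ contains $(k,k)$, and so has at least $\tau(k)$ elements. By (3.2), $\operatorname{row}(\lambda)$ is therefore supported on indices less than $k$. Likewise $\operatorname{col}(\mu)$ is supported on indices greater than $k$. A lower set is determined by its row counts and an upper set by its column counts. Hence

$$v(\lambda,\mu):=\operatorname{row}(\lambda)-\operatorname{col}(\mu)$$

determines $(\lambda,\mu)$. Two such vectors differ by at most $n$ in each component. Since the $w_i$ are distinct powers of $n+1$, different pairs give different values of $w^Tv(\lambda,\mu)$.

Let $(\lambda,\mu)$ now be the active pair with the largest value, and put $v=v(\lambda,\mu)$. By Lemma 3.2(b), the contributions of active pairs have degree at most $w^Tv$ in $\gamma$. This degree occurs only for the chosen pair, and only in terms with

$$(3.5)\qquad \operatorname{row}(I)=\operatorname{row}(\lambda),\qquad \operatorname{col}(J)=\operatorname{col}(\mu).$$

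This gives the stated form of $\Delta_K$, and $p_K$ is real because $\Delta_K$ is real at real points. Under (3.5), neither $I$ nor $J$ contains $(k,k)$. Thus $p_K=0$ if $(k,k)\in K$.

Finally take $K=\lambda\cup\mu$. If $I\sqcup J=K$ satisfies (3.5), then also $\operatorname{col}(I)=\operatorname{col}(\lambda)$. Among sets with the row counts of $\lambda$, the set $\lambda$ uniquely minimizes the sum of the column indices. So $I=\lambda$ and $J=\mu$, and

$$p_K=\pm(U^T\cdot f^\lambda)_\lambda\,(U^{-1}\cdot h^\mu)_\mu .$$

This is nonzero by Lemma 3.2(c). $\square$

**Theorem 3.4** (Undetectable change of inertia) Let $1\le k\le n$, and let $F$ be any list of $\ell$ primal and $m$ dual measurements satisfying (3.2). Let $\epsilon'$ be obtained from $\epsilon$ by reversing the $k$th sign.

(a) For almost every real $x$ and all sufficiently large $\gamma$, there is a real $x'$ with $F(A_{\epsilon'}(x',\gamma))=F(A_\epsilon(x,\gamma))$.

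(b) If $x$ is a standard Gaussian vector, then the total variation distance between the distributions of $F(A_\epsilon(x,\gamma))$ and $F(A_{\epsilon'}(x,\gamma))$ tends to zero as $\gamma\to\infty$.

**Proof** Let $\Phi$ be a maximal independent sublist of $F$. Regard both as functions of complex $x$ through $A_\epsilon(x,\gamma)$. Choose $K$ with $p_K\neq0$ in Lemma 3.3, and put $\Omega=\{x:p_K(U)\ne0\}$. Note that $z_k\notin K$. Let $T_\zeta$ denote translation of $z_k$ by $\zeta$. It preserves $\Omega$.

*Step 1: a flow that preserves the measurements.* Define a vector field $\Xi$ as follows. Its $z_k$-component is $1$, its other components outside $K$ are $0$, and its components in $K$ are determined by $\Xi\Phi=0$. By Cramer's rule these last components have the form $\pm\Delta_{K'}/\Delta_K$ with $z_k\in K'$.

By Lemma 3.3, on each relatively compact open subset of $\Omega$ we have $\Delta_K\ne0$ for large $\gamma$, and $\Xi$ converges uniformly to $\partial/\partial z_k$. By maximality of $\Phi$, the differential of any member of $F$ lies in the span of the differentials of $\Phi$ wherever $\Delta_K\ne0$. Hence $\Xi F=0$.

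Fix a compact subset of $\Omega$ and a disc of complex times centered at $0$. For large $\gamma$, the holomorphic flow $\varphi_\zeta$ of $\Xi$ is defined for these times on a fixed neighborhood of that set, and converges uniformly to $T_\zeta$. By Cauchy's estimates its derivatives converge too. Moreover $F\circ\varphi_\zeta=F$.

*Step 2: a full turn closes up.* Put $H=T_{-2\pi\mathbf i}\circ\varphi_{2\pi\mathbf i}$. We claim that $H$ is the identity on any given compact set $Q\subset\Omega$ when $\gamma$ is large.

The map $H$ preserves $\Phi$, which has period $2\pi\mathbf i$ in $z_k$. It also preserves each coordinate outside $K$. Prescribing all these quantities gives a square system whose Jacobian determinant is $\pm\Delta_K$. In the variables $U$ and $e^{z_i}$, after clearing denominators, the system is polynomial with degrees bounded in terms of $n$. By Bézout's theorem it has at most $M$ nondegenerate solutions in these variables, with $M$ independent of $\gamma$.

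For $x\in Q$ and large $\gamma$, the points $x,Hx,\dots,H^Mx$ lie in a ball about $x$ of small fixed radius. On this ball $\Delta_K\ne0$ and the change of variables is injective. Hence $H^ax=H^bx$ for some $0\le a<b\le M$.

For large $\gamma$, uniformly in $x\in Q$, the map $y\mapsto Hy-y$ has a Lipschitz constant $\eta$ on this ball with $(1+\eta)^M<2$. The increments $u_j=H^{j+1}x-H^jx$ satisfy $|u_{j+1}-u_j|\le\eta|u_j|$. Therefore

$$|u_j-u_0|\le\big((1+\eta)^M-1\big)|u_0|\qquad(0\le j<M).$$

Since $u_a+\dots+u_{b-1}=0$, this forces $u_0=0$. The claim is proved.

*Step 3: a half turn ends at a real point.* Put $\psi=T_{-\pi\mathbf i}\circ\varphi_{\pi\mathbf i}$, and let $x$ range over a compact set of real points of $\Omega$. For large $\gamma$ the points $\varphi_{-\pi\mathbf i}(x)$ lie in a fixed compact subset of $\Omega$. Step 2 gives

$$\varphi_{\pi\mathbf i}(x)=\varphi_{2\pi\mathbf i}(\varphi_{-\pi\mathbf i}(x))=T_{2\pi\mathbf i}(\varphi_{-\pi\mathbf i}(x)).$$

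The field $\Xi$ commutes with complex conjugation, so

$$\overline{\psi(x)}=T_{\pi\mathbf i}(\varphi_{-\pi\mathbf i}(x))=\psi(x).$$

Thus $\psi(x)$ is real. Since $T_{\pi\mathbf i}$ reverses the sign of $d_k$,

$$(3.6)\qquad F(A_{\epsilon'}(\psi(x),\gamma))=F(A_\epsilon(x,\gamma)).$$

Almost every real point lies in $\Omega$, so (a) follows.

*Step 4: comparison of the distributions.* Given $\delta\in(0,1)$, choose finitely many disjoint closed real balls in $\Omega$ whose union $Q$ has Gaussian measure greater than $1-\delta$. On $Q$, the map $\psi$ converges to the identity together with its first derivatives. For large $\gamma$ it is therefore injective on $Q$, and the Gaussian density $g$ satisfies

$$g(\psi(x))\,|\det\psi'(x)|\ge(1-\delta)g(x)\qquad(x\in Q).$$

By (3.6) and a change of variables, every Borel set $E$ satisfies

$$\Pr\{F(A_{\epsilon'})\in E\}\ge\Pr\{F(A_\epsilon)\in E\}-2\delta .$$

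Applying this also to the complement of $E$ proves (b). $\square$

## 4. Optimality of the block tests

We first record the link between gaps and condition (3.2). Suppose $\ell+m\le N<c(n)$, and let $s$ and $t$ be maximal with $\tau(s)\le\ell$ and $\tau(t)\le m$. Then $\{s+1,\dots,n-t\}$ is a gap, and (3.2) holds for every $k$ in it. We call it the gap of any list of $\ell$ primal and $m$ dual measurements.

**Theorem 4.1** (Exact error probabilities) Let $N<c(n)$. An $N$-test with errors $(\alpha,\beta)$ exists if and only if

$$\alpha+\nu(n,N)\,\beta\ge1 .$$

The condition remains necessary when the input is known to have at most one negative eigenvalue. In particular, the least worst-case error probability of an $N$-test is $1/(\nu+1)$, and $c(n)$ is the smallest budget that admits an error-free test.

**Proof** Sufficiency is Theorem 2.3.

For necessity, we use the standard greedy selection for intervals. Choose a gap with least right endpoint, mark that endpoint, discard all gaps containing it, and repeat. The chosen gaps are disjoint. So the set $Z$ of marked indices has at most $\nu$ elements, and it meets every gap.

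Let $x$ be standard Gaussian. Let $A^0$ be the matrix (3.1) with all signs positive, and let $A^k$ be the one with only the $k$th sign negative. Then $A^0\succ0$, while $A^k$ has exactly one negative eigenvalue.

As in Yao's method [14], fix the seed. Only finitely many sequences $\sigma$ of measurements can then occur. Let $E_\sigma$ be the set of value vectors that lead the test to evaluate exactly $\sigma$ and accept. Acceptance of $A$ is the disjoint union of the events $\sigma(A)\in E_\sigma$.

For each $\sigma$, choose $k(\sigma)\in Z$ in the gap of $\sigma$. By Theorem 3.4(b), as $\gamma\to\infty$,

$$\begin{aligned}\Pr\{A^0\text{ accepted}\}&=\sum_\sigma\Pr\{\sigma(A^{k(\sigma)})\in E_\sigma\}+o(1)\\&\le\sum_{k\in Z}\Pr\{A^k\text{ accepted}\}+o(1).\end{aligned}$$

The last error term may be taken in $[0,1]$. Averaging over the seed and using dominated convergence gives $1-\alpha\le\nu\beta$. $\square$

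For $N<c(n)$, two disjoint gaps exist exactly when $N\ge\tau(\lceil n/2\rceil)$. So error probability $1/3$ requires exactly $\tau(\lceil n/2\rceil)$ measurements, and with fewer no test improves on a coin toss. For example, a symmetric matrix of order 10 has 55 independent entries. The optimal error is $1/2$ with 14 measurements, $1/7$ with 29, and zero with 30.

The two blocks in (1.1) determine more than definiteness. Write $n_-$ and $n_0$ for the negative index and the nullity of a form. The inertia formula of [6,10] states that

$$n_-(A)=n_-(A|_S)+n_-(A^{-1}|_{S^\perp})+n_0(A|_S).$$

Hence $c(n)$ measurements determine the inertia. For this task randomization saves nothing.

**Theorem 4.2** (Sharp threshold for the sign of the determinant) Let $N<c(n)$ and $\delta>0$. No $N$-test decides whether $\det A>0$ with success probability at least $\frac12+\delta$ on every input.

**Proof** Fix the seed and define $\sigma$ and $E_\sigma$ as above. For each $\sigma$, choose $k$ in its gap. Reversal of the $k$th sign is a bijection from the sign vectors with product $1$ to those with product $-1$. Apply Theorem 3.4(b) to each such pair and sum over $\sigma$. This gives

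$$\sum_{\prod\epsilon_i=1}\Pr\{A_\epsilon\text{ accepted}\}-\sum_{\prod\epsilon_i=-1}\Pr\{A_\epsilon\text{ accepted}\}\longrightarrow0 .$$

The same holds after averaging over the seed. For a test with the stated success probability, the averaged difference would be at least $2^n\delta$. $\square$

The next consequence involves no probability, and it counts the two kinds of measurement separately.

**Corollary 4.3** (Exact tradeoff between primal and dual information) There is a fixed list of $\ell$ primal and $m$ dual measurements whose values decide positive definiteness if and only if $\ell\ge\tau(s)$ and $m\ge\tau(n-s)$ for some $0\le s\le n$.

**Proof** Sufficiency follows from (1.1). If the condition fails, the maximal $s,t$ with $\tau(s)\le\ell$ and $\tau(t)\le m$ satisfy $s+t<n$. Then (3.2) holds with $k=s+1$. Theorem 3.4(a) gives a positive definite matrix and a matrix with one negative eigenvalue on which the list takes the same values. $\square$

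**Corollary 4.4** (Recognition of simultaneous strict local solutions) Consider tests as in Definition 2.1 whose measurements are the objective values of (P) and (D) at feasible points. To decide without error whether the origin is a strict local solution of both programs, $c(n)$ evaluations are necessary and sufficient. With $N<c(n)$ evaluations, the least worst-case error probability is $1/(\nu(n,N)+1)$.

**Proof** The origin is a strict local solution of both programs exactly when the forms $A$ and $A^{-1}$ are positive on all nonzero nonnegative vectors. By [7], a nonsingular symmetric matrix is positive definite if and only if it is positive definite on a given closed convex cone and its inverse is positive semidefinite on the polar cone. So the property to be decided is $A\succ0$.

Objective values are measurements, so the lower bounds of Theorem 4.1 apply. A diagonal block of order $s$ is recovered from $\tau(s)$ objective values, taken at points $e_i$ and $e_i+e_j$. Thus the block tests are available at the same cost. $\square$

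## 5. Measurements that may depend on the matrix

The finite list in Definition 2.1 was needed to sum the error terms in Section 4. We now show that the order $n^2$ persists even when the measurements are chosen with full knowledge of $A$.

**Theorem 5.1** (Lower bound for certificates) Let $s,t\ge1$ and $n\ge2s+2t$. For every $A\succ0$ and every list of $\ell<\tau(s)$ primal and $m<\tau(t)$ dual measurements, there is a nonsingular indefinite real symmetric matrix with the same measurements as $A$.

Consequently, for $n\ge3$, any list whose values at a positive definite matrix force positive definiteness has at least $(n-3)^2/16$ members.

**Proof** After a congruence we may take $A=\mathrm{Id}$. Let $\mathcal L$ and $\mathcal M$ be the real spans of the primal and dual measurement matrices. We seek an indefinite $X$ with $X-\mathrm{Id}\perp\mathcal L$ and $X^{-1}-\mathrm{Id}\perp\mathcal M$. We use induction on $s+t$. For $s=t=1$ both spans are zero and only Case 2 occurs.

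*Case 1: on every $s$-dimensional subspace some nonzero form in $\mathcal L$ vanishes.* Let $\mathcal L_r$ be the set of forms of rank $r\ge1$ in $\mathcal L$. For $B\in\mathcal L_r$, consider the $n\times s$ matrices $Y$ with $Y^TBY=0$ and $\operatorname{rank}BY=\rho$. This set is empty unless $\rho\le\min(s,r/2)$, and it has codimension at least

$$\kappa:=(r-\rho)(s-\rho)+\tau(\rho).$$

Indeed, modulo $\ker B$ the rank condition has codimension $(r-\rho)(s-\rho)$. Vanishing of a nondegenerate form on the column space imposes $\tau(\rho)$ further independent conditions.

Every $Y$ occurs for some $B$, $r$ and $\rho$. Comparing dimensions of these semialgebraic sets gives $\dim\mathcal L_r\ge\kappa$ for some admissible $r,\rho$. Choose a smooth point $B$ of $\mathcal L_r$ of maximal dimension. Its tangent space lies in $\mathcal L$ and, because the rank is constant, consists of forms vanishing on $\ker B$. So restriction to $\ker B$ lowers the dimension of $\mathcal L$ by at least $\kappa$.

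Put $j=\min(s,\lceil r/2\rceil)\ge1$. Since $\rho\le j\le r-\rho$,

$$\kappa\ge j(s-\rho)+\tau(\rho)\ge j(s-j)+\tau(j)=\tau(s)-\tau(s-j).$$

The restricted space thus has dimension less than $\tau(s-j)$. This forces $j<s$, so $r\le2j$ and $\dim\ker B\ge2(s-j)+2t$. Apply the induction hypothesis on $\ker B$, and extend the resulting matrix by the identity on the orthogonal complement.

The same argument applies if the hypothesis of Case 1 holds for $\mathcal M$ and $t$.

*Case 2: restriction of $\mathcal L$ to some $s$-dimensional subspace $S_1$ is injective, and so is restriction of $\mathcal M$ to some $t$-dimensional subspace $S_3$.* Each property holds on a dense open set of rotations of a coordinate subspace, so we may take $S_1\perp S_3$. Complete these to an orthogonal decomposition $S_1\oplus\dots\oplus S_5$ with $\dim S_2=s$ and $\dim S_4=t$. For symmetric $P$ put

$$\Gamma(P)=\begin{bmatrix}P&\mathrm{Id}\\ \mathrm{Id}&0\end{bmatrix},\qquad\text{so that}\qquad \Gamma(P)^{-1}=\begin{bmatrix}0&\mathrm{Id}\\ \mathrm{Id}&-P\end{bmatrix}.$$

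For symmetric $P,P'$ of orders $s,t$ and for $\delta>0$, the matrix

$$X=\delta^{-1}\Gamma(P)\oplus\delta\,\Gamma(P')^{-1}\oplus\mathrm{Id}$$

is nonsingular and indefinite. Let $B$ and $C$ run over bases of $\mathcal L$ and $\mathcal M$. The equations

$$\delta\langle B,X-\mathrm{Id}\rangle=0,\qquad\delta\langle C,X^{-1}-\mathrm{Id}\rangle=0$$

are affine in $(P,P')$, with coefficients polynomial in $\delta$. At $\delta=0$ their linear parts are $\langle B|_{S_1},P\rangle$ and $\langle C|_{S_3},P'\rangle$, which are linearly independent. The equations are therefore solvable for small $\delta>0$. This completes the induction.

For the last assertion, take $s,t$ minimal with $\ell<\tau(s)$ and $m<\tau(t)$. A list that forces positive definiteness must have $2s+2t\ge n+1$. Hence

$$\ell+m\ge\tau(s-1)+\tau(t-1)\ge\frac{(s+t-2)^2}{4}\ge\frac{(n-3)^2}{16}.\qquad\square$$

**Remark 5.2** For error-free deterministic procedures with unrestricted adaptive real measurements, the optimal count thus lies between $(n-3)^2/16$ and $c(n)$. We have not determined it exactly. Also, both constructions use ill-conditioned matrices, and our bounds make no claim about inputs with a prescribed bound on the condition number.
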